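\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\indep}{\perp\mkern-9mu\perp}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathscr P}
\newcommand{\UU}{\mathscr U}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1.}\ }
\newcommand{\pf}[1]{\par\bigskip\noindent{\it Proof of #1.}\par}
\newcommand{\done}{\hfill$\Box$\par\medskip}

\title{\bf A short consistency proof for an instrumental variable
estimator of the hazard ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing the treatment by an instrument in the Cox score gives a simple
estimating equation for a hazard ratio. Mart\'inez-Camblor, MacKenzie and
O'Malley stated that its solution is consistent under a marginal Cox model.
That statement is false as printed: under its hypotheses the parameter is not
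even identified. We amend three hypotheses, show by examples that none of the
amendments can be dropped, and give a short proof of the corrected theorem. The
proof needs only the strong law of large numbers and elementary inequalities.
It uses no likelihood theory, no martingales and no derivative of the score.
It gives almost sure convergence for discrete or continuous, possibly
unbounded, treatments and instruments, on the whole time axis.
\end{abstract}

\section{Introduction}

Treatment effects on failure times are usually reported as hazard ratios from
the Cox model \cite{cox}. To address unmeasured confounding, MacKenzie et al.\
\cite{mac} proposed to make the residuals of this model orthogonal to an
instrumental variable. Wang et al.\ \cite{wang} remarked that the resulting
equation is only approximately unbiased in the conventional instrumental
variable setting, and built a weighted estimator for binary treatments and
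instruments. Mart\'inez-Camblor et al.\ \cite{mmo} returned to the first
equation under a different set of assumptions. Their main result, Theorem 2,
asserts that its solution is consistent for the populational log-hazard ratio.
(All our references to \cite{mmo} are to the arXiv text of August 2021.)

The argument in \cite{mmo} embeds the problem in a two-parameter Cox model,
appeals to the unbiasedness of the partial likelihood score, differentiates the
expected score, and assigns a sign to the resulting double sum. It ends there,
without passing from the expected score to the solutions of the sample
equation. We know of no other proof. For the ordinary Cox score, that passage
is due to Tsiatis \cite{tsi} and to Andersen and Gill \cite{ag}, and Hjort and
Pollard \cite{hp} gave a short treatment based on concavity. Concavity is not
available here, since the instrumented score need not be monotone. Moreover,
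the usual versions of these results keep a positive fraction of the subjects at
risk at the end of the study (see Durot and Musta \cite{dm}), which \cite{mmo}
does not assume. The difficulty created by small risk sets and unbounded
covariates is discussed by Akhmedov \cite{akh}.

In this work, we do not prove the statement of \cite{mmo} as printed, because
it is false. We prove its conclusion, for the same estimator, after amending
the hypotheses on the model, on the relevance of the instrument and on the
moments. The proof has three ingredients. One identity shows that the limiting
score vanishes at the true value. Chebyshev's covariance inequality shows that
it vanishes nowhere else. A single bound on risk-set averages, valid for the
sample and the population alike, reduces the convergence of the score to the
strong law.

The first two ingredients are classical. The identity says that the covariates
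of a failing subject follow the exponentially weighted law of the risk set, an
idea which goes back to Cox \cite{cox} and is used systematically by Xu and
O'Quigley \cite{xo}. Studying the limiting score without assuming a model
follows Struthers and Kalbfleisch \cite{sk} and Lin and Wei \cite{lw}. The
uniform strong law which we prove along the way combines the arguments of
Jennrich \cite{jen} and of Glivenko and Cantelli, and the final localization of
the roots is standard \cite[Section 5.2]{vdv}. What we add is the bound, the
resulting short proof, and the counterexamples.

Section \ref{frame} fixes the notation. Section \ref{marginal} recalls the
model and the original statement. Section \ref{est} contains the results, and
Section \ref{ex} shows why the amendments are needed. The proofs of the results
are in the Appendix.

\section{General framework and notation}
\label{frame}

Let $T$ and $C$ be the failure and censoring times, $X$ a real treatment, $W$ a
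real instrument, and $U$ an unmeasured covariate. Given $X=x$ and $U=u$, the
time $T$ has a density, with hazard $\lambda_x(t;u)$ and cumulative hazard
$\Lambda_x(t;u)$. Put $Z=\min(T,C)$, $\Delta=I(T\le C)$ and $Y(t)=I(Z\ge t)$.
We observe independent copies $(z_i,\delta_i,x_i,w_i)$, $1\le i\le n$, of
$(Z,\Delta,X,W)$. Their empirical law is $\PP_n$, with expectation $\E_n$.
Define
\[
p(t)=\PP\{Z\ge t\},\qquad
m(\beta,t)=\frac{\E\{We^{\beta X}Y(t)\}}{\E\{e^{\beta X}Y(t)\}}
\quad\text{where } p(t)>0,
\]
and let $m_n$ be the same ratio under $\PP_n$. The estimating equation of
MacKenzie et al.\ \cite{mac}, which is Eq.~6 of \cite{mmo}, reads
\begin{equation}
\UU_n^W(\beta)=\sum_{i=1}^n\delta_i\{w_i-m_n(\beta,z_i)\}=0. \label{score}
\end{equation}
The choice $W=X$ gives the ordinary Cox score. The population counterpart of
$n^{-1}\UU_n^W$ is
\begin{equation}
\Psi^W(\beta)=\E\bigl[\Delta\{W-m(\beta,Z)\}\bigr]. \label{pop}
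\end{equation}
The assumptions on the instrument in \cite{mmo} are the following.

\head{Assumption 1} $W\indep (T,C)\mid X$.
\head{Assumption 2} $W\indep U\mid X$.
\head{Assumption 3} $W$ and $X$ are not independent.

\section{The marginal structural Cox model}
\label{marginal}

Let $S_x(t)=\E\{e^{-\Lambda_x(t;U)}\}$, the mean being over the marginal law of
$U$. The model is
\begin{equation}
S_x(t)=S_0(t)^{\exp(\beta_X x)}. \label{model}
\end{equation}
The moment condition of \cite{mmo} can be written as
\begin{equation}
\int_0^t\E\{W^2e^{\beta X}Y(s)\}\,ds=\E\{W^2e^{\beta X}\min(Z,t)\}<\infty
\qquad(t>0). \label{old}
\end{equation}
The range of $\beta$ is not specified there, and we take it to be $\mathbb R$.
Theorem 2 of \cite{mmo} states that the solution of Eq.~\ref{score} is
consistent for $\beta_X$ if Assumptions 1--3 and Eqs.~\ref{model} and \ref{old}
hold and $U\indep C$. We call these the \emph{original hypotheses}.

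The argument in \cite{mmo} starts, in its Eq.~11, by treating $S_x$ as the true
survival function of the subjects with treatment $x$, and then uses the partial
likelihood. Our first amendment makes this premise explicit.

\head{Assumption 4} $T\indep C\mid X$, and
$\PP\{T>t\mid X=x\}=S_0(t)^{\exp(\beta_X x)}$.
\medskip

Its second half is just Eq.~\ref{model} if $U$ is integrated out with its
conditional law given $X=x$. Assumption 4 follows from Eq.~\ref{model} when
$U\indep(X,C)$ and $T\indep C\mid(X,U)$. In general it is a real restriction:
it says that $U$ produces no net confounding.

\section{Estimation of the marginal hazard ratio}
\label{est}

The other two amendments take the places of Assumption 3 and of Eq.~\ref{old}.

\head{Assumption 5} The function $g(x)=\E\{W\mid X=x\}$ is monotone. For some
$t_0>0$ with $p(t_0)>0$ and $\PP\{\Delta=1,Z\le t_0\}>0$, the variable $g(X)$
is not almost surely constant on $\{Z\ge t_0\}$.
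\head{Assumption 6} $\E\{(1+W^2)e^{\beta X}\}<\infty$ for every
$\beta\in\mathbb R$.
\medskip

The second part of Assumption 5 asks only that some failures occur while the
instrument is still informative about the subjects at risk. Our first result
involves no model.

\head{Theorem 1} Under Assumption 6, $\Psi^W$ is finite and continuous and, for
every compact interval $B$,
\[
\sup_{\beta\in B}\bigl|n^{-1}\UU_n^W(\beta)-\Psi^W(\beta)\bigr|
\longrightarrow 0\quad\text{almost surely.}
\]
\done

Eq.~\ref{score} may have no solution or several. We say that it is
\emph{consistent for $\beta_X$} if, for every compact interval $B$ with
$\beta_X$ in its interior, almost surely it has a solution in $B$ for all large
$n$, and the largest distance from $\beta_X$ to a solution in $B$ tends to
zero. A solution of smallest absolute value then converges to $\beta_X$ almost
surely. In particular, so does the solution when it is unique. The next result
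is the corrected form of Theorem 2 of \cite{mmo}.

\head{Theorem 2} Under Assumptions 1, 4, 5 and 6, Eq.~\ref{score} is consistent
for $\beta_X$. If Assumption 4 is removed, it is consistent for $\beta_X$ if
and only if $\Psi^W(\beta_X)=0$.
\done

Neither Assumption 2 nor $U\indep C$ is required. Assumption 5 serves only to
make $\Psi^W$ strictly monotone, the property which \cite{mmo} claims for the
expected score. If $\Psi^W$ is strictly monotone on an interval $B$ for any
other reason, the same proof gives the conclusion on $B$.

For a binary treatment, $g$ is automatically monotone and Eq.~\ref{old} is
enough.

\head{Corollary} Let $X\in\{0,1\}$, and let Assumption 1 and Eq.~\ref{old}
hold. Suppose that, for some $t_0>0$, $\PP\{\Delta=1,Z\le t_0\}>0$ and
$\PP\{X=x,Z\ge t_0\}>0$ for $x=0,1$. Then Assumption 6 holds and
\[
\Psi^W=\{g(1)-g(0)\}\,\Psi^X.
\]
If $g(1)\ne g(0)$, Eq.~\ref{score} is consistent for $\beta_X$ exactly when the
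ordinary Cox equation is. In particular, it is consistent under Assumption 4.
\done

\section{Counterexamples}
\label{ex}

Each example satisfies all the original hypotheses and two of Assumptions 4--6.
In none of them can solutions of Eq.~\ref{score} be chosen so as to converge to
$\beta_X$, even in probability. The examples are not used in the proofs. Below,
$\xi$ is a standard normal variable independent of $(T,C,X,U)$.

\head{Example 1 (without Assumption 4)} Let $X$ be Bernoulli$(1/2)$, $W=X+\xi$
and $C=1$. Given $X$, let $U$ be gamma with shape $1+X$ and scale $1$, and let
$\lambda_x(t;u)=u$. The treatment has no effect, so Eq.~\ref{model} holds with
$\beta_X=0$. However,
\[
\PP\{T>t\mid X=x\}=\E\{e^{-tU}\mid X=x\}=(1+t)^{-2^x}\qquad(x=0,1).
\]
The same law of $(T,C,X,W)$ arises from a constant $U$ and
$\lambda_x(t;u)=2^x/(1+t)$. This second model also satisfies the original
hypotheses, with $\beta_X=\log 2$. Hence \emph{no estimator} is consistent under
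those hypotheses. Theorem 2, applied to the second model, shows that
Eq.~\ref{score} estimates $\log 2$ in both.

\head{Example 2 (without Assumption 5)} Let $X$ be Bernoulli$(1/2)$ and
$W=(1+X)\xi$. Let $T$ be exponential and independent of $X$, with $U$ constant
and no censoring. Then $\beta_X=0$, and $W$ depends on $X$ although $g=0$.
Write
\[
\UU_n^W(\beta)=\sum_j w_j\{1-r_j(\beta)\},\qquad
r_j(\beta)=\sum_{i:\,z_i\le z_j}
\frac{e^{\beta x_j}}{\sum_{k:\,z_k\ge z_i}e^{\beta x_k}}.
\]
The $r_j(0)$ are the numbers $\sum_{l=k}^n1/l$, $1\le k\le n$, in some order.
Thus $\sum_jr_j(0)=n$ and $\sum_jr_j(0)^2=2n-H_n$, where
$H_n=\sum_{l\le n}1/l$. Also $|r_j'|\le r_j$, so that
$|r_j'(\beta)|\le e\,r_j(0)$ for $|\beta|\le1$.

Let $n\ge2$ and condition on the $(z_i,x_i)$. Then $\UU_n^W(0)$ is centered
normal with variance at least $n-H_n\ge n/4$, while $(\UU_n^W)'(\beta)$ is
centered with variance at most $8e^2n\le64n$ for $|\beta|\le 1$. A solution in
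$[-\varepsilon,\varepsilon]$, with $0<\varepsilon\le1$, requires
\[
|\UU_n^W(0)|\le\sqrt{\varepsilon n}\qquad\text{or}\qquad
\int_{-\varepsilon}^{\varepsilon}|(\UU_n^W)'(\beta)|\,d\beta
>\sqrt{\varepsilon n}.
\]
By the bound on the normal density and Markov's inequality, these events have
probabilities at most $2\sqrt\varepsilon$ and $16\sqrt\varepsilon$. For small
$\varepsilon$, the probability of such a solution stays away from one.

\head{Example 3 (without Assumption 6)} Let $X$ be uniform on $(0,1)$,
$W=e^{1/X}$, $C=W^{-2}$ and $U$ constant. Let $T$ be independent of $X$, with
the same law as $C$. Then $\beta_X=0$, and Eq.~\ref{old} holds because
$W^2Z\le1$. Let $x_{(1)}<x_{(2)}$ be the two smallest treatments. The subject
with treatment $x_{(1)}$ has the smallest censoring time, and is uncensored
with probability $1/(n+1)$. With probability $1/2$, a failure precedes all the
censoring times. So, with probability at least $1/2-1/(n+1)$, this subject is
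censored but is at risk at the first failure. Since all the $w_i$ are positive,
we then have
\[
\UU_n^W(\beta)\le n\,e^{1/x_{(2)}}-n^{-1}e^{-1}e^{1/x_{(1)}}
\qquad(|\beta|\le1).
\]
The pair $(nx_{(1)},nx_{(2)})$ converges in law to the first two points of a
unit Poisson process. Hence $n^{-1}(1/x_{(1)}-1/x_{(2)})$ has a strictly
positive limit in law, and the right-hand side is negative with probability
tending to one. With probability at least $1/2-o(1)$, there is no solution in
$[-1,1]$.

\section{Discussion}

Once the hypotheses are repaired, the consistency of the instrumented Cox score
is elementary. The examples show that none of the three amendments can be
undone. We do not claim that each is the weakest possible. For instance, on
$B=[-b,b]$ the proof of Theorem 1 uses only the finiteness of
$\E\{W^2e^{2b|X|}\}$ and $\E\{e^{4b|X|}\}$.

The corrected theorem should not be read as saying that the instrument removes
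confounding. Under Assumption 1, the limiting score depends on $W$ only through
$g(X)$, and for a binary treatment it is a multiple of the ordinary one. The
conventional assumption $W\indep U$ is different, because conditioning on $X$
will typically make $W$ and $U$ dependent. Theorem 1 still applies in that
setting, and shows that $\Psi^W(\beta_X)=0$ remains necessary for consistency.
We have not considered the asymptotic normality stated in Theorem 3 of
\cite{mmo}.

\section*{Appendix}
\subsection*{Proofs of the results}

\pf{Theorem 1}
We may take $B=[-b,b]$. Put $V=e^{b|X|}$ and $K=\|WV\|_2\|V\|_4$, which is
finite by Assumption 6.

\smallskip\noindent\emph{A bound valid for every law.}
Let $\E_t$ denote expectation given $Z\ge t$. Jensen's inequality gives
$1/\E_t\{e^{\beta X}\}\le\E_t\{e^{-\beta X}\}\le\E_t\{V\}$ for $\beta\in B$,
and also $\E_t|f|\le\|f\|_q\,p(t)^{-1/q}$ for $q\ge1$. Therefore
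\[
M(t):=\sup_{\beta\in B}|m(\beta,t)|\le\E_t\{|W|V\}\,\E_t\{V\}
\le K\,p(t)^{-3/4}.
\]
Moreover $\PP\{p(Z)\le v\}\le v$. Indeed, $\{t:p(t)\le v\}$ is an increasing
union of half-lines $[t,\infty)$, each of probability at most $v$. So, for
every event $A$,
\begin{equation}
\E\{M(Z)I_A\}\le K\int_0^\infty\min\{\PP(A),s^{-4/3}\}\,ds
=4K\,\PP(A)^{1/4}. \label{bound}
\end{equation}
Nothing was assumed about the law except $K<\infty$. Thus Eq.~\ref{bound} also
holds for $\PP_n$ and $m_n$, with a constant $K_n$ which tends to $K$ almost
surely. It also shows that $M(Z)$ is integrable, so $\Psi^W$ is finite and, by
dominated convergence, continuous.

\smallskip\noindent\emph{The strong law, uniformly.}
Let $f_\beta$ be a function of one observation, continuous in $\beta$, with
$\E\{\sup_{\beta\in B}|f_\beta|\}<\infty$. Then
\begin{equation}
\sup_{\beta\in B,\ t\ge0}\bigl|(\E_n-\E)\{f_\beta Y(t)\}\bigr|
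\longrightarrow0\quad\text{almost surely.} \label{ulln}
\end{equation}
To see this, move $\beta$ to the nearest point of a finite grid of mesh $h$.
This costs at most $(\E_n+\E)\{\omega_h\}\to2\E\{\omega_h\}$, where
$\omega_h=\sup_{|\beta-\gamma|\le h}|f_\beta-f_\gamma|$, and
$\E\{\omega_h\}\to0$ as $h\to0$ by dominated convergence. So it suffices to
treat a single $f$, which we may take nonnegative. Split $[0,\infty)$ into
finitely many intervals $J$, each either a single point or such that
$\E\{fI(Z\in J)\}\le\varepsilon$. A half-line $[t,\infty)$ cuts at most one of
them, and never a single point. The strong law on each $J$ therefore bounds the
upper limit of the supremum over $t$ by $\varepsilon$.

\smallskip\noindent\emph{Convergence of the score.}
We have
\[
n^{-1}\UU_n^W(\beta)-\Psi^W(\beta)
=(\E_n-\E)\bigl[\Delta\{W-m(\beta,Z)\}\bigr]
+\E_n\bigl[\Delta\{m(\beta,Z)-m_n(\beta,Z)\}\bigr].
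\]
The first term tends to zero uniformly, by Eq.~\ref{ulln} at $t=0$ with the
envelope $|W|+M(Z)$. For the second, fix $\eta>0$ and let
$A=\{p(Z)\le\eta\}$. Where $p(t)>\eta$, the denominator of $m(\beta,t)$ is at
least $p(t)/\E_t\{V\}\ge\eta^2/\E\{V\}$. Hence Eq.~\ref{ulln}, applied to
$We^{\beta X}$ and to $e^{\beta X}$, gives $m_n\to m$ uniformly there. By
Eq.~\ref{bound}, the observations in $A$ contribute at most
\[
\E_n\{M(Z)I_A\}+4K_n\PP_n(A)^{1/4}\longrightarrow
\E\{M(Z)I_A\}+4K\PP(A)^{1/4}\le8K\eta^{1/4}.
\]
Let $\eta\to0$ along a sequence.
\done

\pf{Theorem 2}
\noindent\emph{Under Assumption 4, $\beta_X$ is a zero.}
The function $S_0$ is a mixture of survival functions with densities, so it has
a hazard $\lambda(t)$. By Assumptions 1 and 4, given $(X,W)$ the time $T$ is
independent of $C$ and has hazard $\lambda(t)e^{\beta_XX}$. That is,
\[
\PP\{Z\in dt,\ \Delta=1\mid X,W\}
=e^{\beta_XX}\,\E\{Y(t)\mid X,W\}\,\lambda(t)\,dt.
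\]
As $|W|+|m(\beta_X,Z)|$ is integrable, Fubini's theorem gives
\[
\Psi^W(\beta_X)=\int_{\{p>0\}}
\E\bigl[\{W-m(\beta_X,t)\}e^{\beta_XX}Y(t)\bigr]\lambda(t)\,dt=0,
\]
since the integrand vanishes by the definition of $m$.

\smallskip\noindent\emph{$\Psi^W$ is strictly monotone.}
Changing the sign of $W$ if necessary, let $g$ be nondecreasing. By Assumption
1, $W$ can be replaced by $g(X)$ in the definition of $m$. Fix $\beta<\gamma$
and $t$ with $p(t)>0$, and put $L(x)=e^{(\gamma-\beta)x}$. Draw $X_1$ and $X_2$
independently from the law of $X$ reweighted in proportion to
$e^{\beta X}Y(t)$. Then
\begin{align*}
m(\gamma,t)-m(\beta,t)
&=\frac{\E\{g(X_1)L(X_1)\}}{\E\{L(X_1)\}}-\E\{g(X_1)\}\\
&=\frac{\E\bigl[\{g(X_1)-g(X_2)\}\{L(X_1)-L(X_2)\}\bigr]}{2\,\E\{L(X_1)\}}\ge0.
\end{align*}
The inequality is strict for $t\le t_0$, because $L$ is strictly increasing and
$g(X_1)$ is then not constant. Since $\PP\{\Delta=1,Z\le t_0\}>0$,
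Eq.~\ref{pop} shows that $\Psi^W$ is strictly decreasing.

\smallskip\noindent\emph{Conclusion.}
Suppose that $\Psi^W(\beta_X)=0$, and take any $\varepsilon>0$ with
$\beta_X\pm\varepsilon\in B$. Then
$\Psi^W(\beta_X-\varepsilon)>0>\Psi^W(\beta_X+\varepsilon)$. By monotonicity
and Theorem 1, almost surely for all large $n$, the continuous function
$\UU_n^W$ is positive on $B\cap(-\infty,\beta_X-\varepsilon]$ and negative on
$B\cap[\beta_X+\varepsilon,\infty)$. So it has a zero in $B$, and all its zeros
in $B$ lie within $\varepsilon$ of $\beta_X$. Conversely, if solutions
$\beta_n$ tend to $\beta_X$, Theorem 1 gives
$\Psi^W(\beta_X)=\lim n^{-1}\UU_n^W(\beta_n)=0$.
\done

\pf{the Corollary}
By Assumption 1,
\[
\E\{W^2\min(Z,t_0)\}
=\sum_{x=0,1}\E\{W^2I(X=x)\}\,\E\{\min(Z,t_0)\mid X=x\}.
\]
The left side is finite by Eq.~\ref{old}, and both conditional means are
positive. So $\E\{W^2\}<\infty$, which is Assumption 6 for a bounded $X$. By
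Assumption 1 again, $\Psi^W=\Psi^{g(X)}$. Eq.~\ref{pop} is linear in the
instrument and vanishes for a constant one, and $g(X)=g(0)+\{g(1)-g(0)\}X$.
This proves the identity. If $g(1)\ne g(0)$, both $W$ and $X$, used as
instruments, satisfy Assumptions 1, 5 and 6, and Theorem 2 applies to each.
\done

\end{document}
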